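\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\QR}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf On the undecidability of general position\\ in piecewise affine system identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several exact methods for piecewise affine (PWA) system identification assume that the regression vectors are in general position, and Lauer (2015) asked which systems produce such data. We show that this question has no effective answer. Consider a noiseless PWA system driven by white Gaussian input. For a fixed dimension and a fixed partition into three modes, it is undecidable whether the regression vectors are almost surely in general position or whether, almost surely, hyperplanes contain arbitrarily many of them. This holds even though every mode is minimal, the system is stable under arbitrary switching, and the switching depends only on the input. Three modes is the exact threshold: with two modes, the same problem is decidable through an explicit list of periodic switching patterns. We also give sufficient conditions for general position, which show in particular that it holds for almost all parameter values.
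\end{abstract}

\section{Introduction}
\label{sec:intro}

A piecewise affine (PWA) system is identified by fitting several affine submodels, together with the regions in which they apply, to input-output data. Guarantees for this task usually need more than a regression matrix of full rank. Since the points that belong to a mode are not known in advance, one needs \emph{every} sufficiently large subset of the data to be informative. The strongest requirement of this kind is general position: no hyperplane of $\R^d$ contains more than $d$ regression vectors.

Lauer \cite{Lauer15} proved that PWA regression is NP-hard and, under this requirement, gave an exact algorithm that is polynomial in the number of data. His analysis of switching regression \cite{Lauer16} also uses general position, and the recovery guarantees of Bako \cite{Bako11} depend on a genericity index that counts the regression vectors in a hyperplane. Independent random points with a density are in general position. But regression vectors are overlapping windows of one trajectory, and \cite{Lauer15} leaves open the conditions under which a PWA system generates them in general position.

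Work on persistence of excitation, for linear \cite{Willems05} or switched systems \cite{Petreczky11,Mu21}, asks whether an experiment determines the model, rather than whether all small subsets of it have full rank. A closer property of switched systems, controllability along every mode sequence, is decidable for any number of modes \cite{Babaali03}. Many other properties of hybrid systems are undecidable \cite{Blondel00}, as is the question of whether a linear system can visit a given hyperplane a given number of times from an algebraic initial set \cite{Karimov24}. These results do not settle the present question, in which no hyperplane is given. A reduction must produce systems that can be proved to be in general position for all tuples of times and all mode sequences that occur.

\paragraph*{Contribution}
The question is formalized in Sect.~\ref{sec:problem}. In Sect.~\ref{sec:undec}, we prove that it is undecidable for three modes in a fixed dimension, even when general position only has to be distinguished from an unbounded number of points on hyperplanes. Hence the assumption on the data in \cite{Lauer15} cannot be replaced by an equivalent computable test on the system, and neither can the weaker requirement of a bounded genericity index. Section~\ref{sec:two} shows that the number of modes cannot be lowered and gives sufficient conditions for general position. Both parts rest on a structural result: a hyperplane that contains many regression vectors yields a linear form that is insensitive to the input over a long period. To our knowledge, neither side of this threshold was known.

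\paragraph*{Notations}
Time intervals $[s,t]$ consist of integers, and $S$ is the shift $(S\psi)_\tau=\psi_{\tau+1}$. An exponential polynomial of order $k$ is a sequence $\sum_i p_i(\tau)\alpha_i^\tau$ with distinct bases $\alpha_i\in\C\setminus\{0\}$ and $\sum_i(1+\deg p_i)=k$. A nonzero exponential polynomial of order at most $k$ has the following properties.
\begin{itemize}
\item[(Z1)] It does not vanish at $k$ consecutive integers.
\item[(Z2)] If its bases are positive reals, it has fewer than $k$ zeros (by Rolle's theorem).
\item[(Z3)] If no quotient of two distinct bases is a root of unity, it has at most $Z(k)$ integer zeros, where $Z(k)$ depends only on $k$ (Schmidt \cite{Schmidt99}).
\end{itemize}

\section{Problem formulation}
\label{sec:problem}

Let $n_y\geq1$, $d=n_y+n_u+1$ and $\g x_t=[y_{t-1},\dots,y_{t-n_y},u_t,\dots,u_{t-n_u}]^T\in\R^d$. A PWARX system with modes $\Q=\{1,\dots,n\}$ and classifier $h:\R^d\to\Q$ evolves for $t\geq1$ by
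\begin{equation}\label{eq:sys}
y_t=\sum_{j=1}^{n_y}a_j(q_t)\,y_{t-j}+\sum_{j=0}^{n_u}b_j(q_t)\,u_{t-j}+c(q_t),\qquad q_t=h(\g x_t).
\end{equation}
Coefficients with other indices are zero. We set $A_q(z)=1-\sum_j a_j(q)z^j$ and $B_q(z)=\sum_j b_j(q)z^j$. The \emph{degeneracy} of a trajectory is
$$
\nu=\sup_{\g g\neq\g 0,\ \gamma}\ \left|\{t\geq1:\ \g g^T\g x_t=\gamma\}\right| .
$$
We always have $\nu\geq d$, and general position means $\nu=d$.

The next assumptions remove poor excitation, pole-zero cancellations and instability as possible causes of degeneracy. The first is in force throughout.

\begin{assumption}[Excitation]\label{ass:exc}
The entries of $\theta=(y_0,\dots,y_{1-n_y},(u_\tau)_{\tau\geq1-n_u})$ are independent standard Gaussian variables.
\end{assumption}

\begin{assumption}[Minimality]\label{ass:min}
For every mode $q$, $a_{n_y}(q)\neq0$ and $A_q,B_q$ are coprime.
\end{assumption}

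\begin{assumption}[Stability]\label{ass:stab}
Products of $k$ companion matrices of the recurrences $y_t=\sum_ja_j(q)y_{t-j}$, $q\in\Q$, tend to zero exponentially in $k$, uniformly over the choice of modes.
\end{assumption}

Assumption~\ref{ass:stab} holds, for instance, if $\sum_j|a_j(q)|\leq1/2$ for all $q$. We also use a simple class of switching laws. A classifier is \emph{quantized} if $\R$ can be split into finitely many intervals of positive length so that $h(\g x_t)$ depends only on the intervals containing $u_t,\dots,u_{t-n_u}$. Such a classifier ignores the outputs, and each of its regions is a finite union of boxes.

\begin{problem}[General position of trajectories]\label{pb:gp}
Given a system \eqref{eq:sys} with rational coefficients and a quantized classifier, satisfying Assumptions~\ref{ass:min}--\ref{ass:stab}, and promised that either $\nu=d$ almost surely or $\nu=\infty$ almost surely, decide which is the case.
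\end{problem}

\section{Undecidability}
\label{sec:undec}

Our main result is the following.

\begin{theorem}\label{thm:main}
There are orders $n_y,n_u$ and a quantized classifier with $n=3$ modes for which Problem~\ref{pb:gp} is undecidable. This remains true for systems with $c(q)=0$ and $\sum_j|a_j(q)|\leq1/2$ in every mode.
\end{theorem}

Only the coefficients of the three submodels vary between instances. The result also applies to the linear classifiers $\arg\max_k(\g h_k^T\g x+b_k)$ of \cite{Lauer15}, with a fixed number of regions sharing three submodels. Indeed, the intervals are the cells of a maximum of affine functions, and summing such maxima over the input coordinates gives the boxes.

We reduce from the following form of Hilbert's tenth problem.

\begin{problem}\label{pb:h10}
Given $P\in\QR[X_1,\dots,X_k]$ of degree at most $\delta$ in each variable, decide whether $P$ has a zero whose coordinates are positive even integers.
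\end{problem}

The existence of a universal Diophantine equation \cite{Matiyasevich93} and the substitution $X_i\mapsto X_i/2$ show that Problem~\ref{pb:h10} is undecidable for some $k$ and $\delta$, which we fix for the reduction.

An example shows the mechanism to be exploited. The system
$$
y_t=y_{t-1}-\tfrac12y_{t-2}+\sign(u_t)\left(u_t+u_{t-1}+\tfrac12u_{t-2}\right)
$$
has two modes and satisfies Assumptions~\ref{ass:min}--\ref{ass:stab}. While the signs of the inputs alternate, $v_t=y_t-|u_t|$ obeys $v_t=v_{t-1}-\frac12v_{t-2}$, so $v_{t+4}=-v_t/4$. The vectors $(v_{t-1},v_{t-2})$ taken at every fourth time are then proportional, and the corresponding $\g x_t$ lie on a hyperplane. Arbitrarily long alternations occur, so $\nu=\infty$.

Sections~\ref{sec:structure}--\ref{sec:periodic} analyze this phenomenon for arbitrary classifiers. Sections~\ref{sec:program}--\ref{sec:proof} build a system in which it occurs exactly when Problem~\ref{pb:h10} has a solution.

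\subsection{Hyperplanes containing many regression vectors}
\label{sec:structure}

Here we use Assumption~\ref{ass:min} but not Assumption~\ref{ass:stab}. Let $F$ be the field generated by the coefficients of the system. Call a value $\theta^*$ of $\theta$ \emph{generic} if its entries are algebraically independent over $F$. Since $F$ is countable, this holds almost surely.

We fix an arbitrary mode sequence $(q_t)$ and keep it frozen when $\theta$ varies. Then $\g x_t(\theta)$ is an affine function of finitely many entries of $\theta$, with coefficients in $F$. It is onto $\R^d$ because $a_{n_y}(q)\neq0$. Hence the entries of $\g x_t(\theta^*)$ are algebraically independent over $F$ when $\theta^*$ is generic.

In this subsection, $\theta^*$ is generic, $\T$ is a finite set of at least $d+1$ times, and
\begin{equation}\label{eq:hyp}
\g g^T\g x_t(\theta^*)=\gamma\quad\text{for all }t\in\T,\qquad \g g=(\g g^y,\g g^u)\neq\g0 .
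\end{equation}
The entries $g^y_j,g^u_j$ are indexed by lags and are zero out of range. Let $\phi_t$ be the linear part of $\theta\mapsto\g g^T\g x_t(\theta)$. The point of the next bound is that it does not depend on $n_u$.

\begin{proposition}\label{prop:rank}
We have $\g g^y\neq\g0$, and the forms $\phi_t$, $t\in\T$, span a space of dimension at most $n_y$.
\end{proposition}

\begin{proof}
We first show that the $\phi_t$ are dependent, by a classical argument on spaces of singular matrices \cite{Flanders62}. Let $X(\theta)$ have rows $[\g x_t(\theta)^T,1]$, $t\in\T$. Its minors are polynomials over $F$, so its rank is maximal at $\theta^*$. By \eqref{eq:hyp}, $X=X(\theta^*)$ has the kernel vector $\overline{\g g}=(\g g,-\gamma)$, so its rank is at most $d<|\T|$.

For a direction $\eta$, write $X(\theta^*+\epsilon\eta)=X+\epsilon E$. Choose vectors $\g v_i$ such that the $X\g v_i$ form a basis of the range of $X$. For $\epsilon\neq0$, the range of $X+\epsilon E$ contains the vectors $(X+\epsilon E)\g v_i$ and $E\overline{\g g}$. If $E\overline{\g g}$ were outside the range of $X$, these would be independent for small $\epsilon$, contradicting maximality. Thus $E\overline{\g g}=(\phi_t(\eta))_{t\in\T}$ lies in a fixed proper subspace for all $\eta$, and the $\phi_t$ are dependent.

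Write $\phi_t=\phi_t^y+\sum_jg^u_ju_{t-j}$, where $\phi^y_t$ is the contribution of $\g g^y$. For nonzero complex vectors $\g\lambda$ and $\g w$, the form $\sum_{t,j}\lambda_tw_ju_{t-j}$ is nonzero, since its latest variable occurs only once. This excludes $\g g^y=\g0$. Scale $(\g g,\gamma)$ so that an entry of $\g g^y$ equals $1$.

Let $\mathcal W$ be the set of $\g w\in\C^{n_u+1}$ for which the forms $\phi_t^y+\sum_jw_ju_{t-j}$, $t\in\T$, are dependent. It is an algebraic set defined over $F(\g g^y)$ and contains $\g g^u$. By compactness, the norm of $\sum_{t,j}\lambda_tw_ju_{t-j}$ is at least a positive constant times $\|\g\lambda\|\,\|\g w\|$, whereas that of $\sum_t\lambda_t\phi^y_t$ is at most a constant times $\|\g\lambda\|$. So $\mathcal W$ is bounded. A bounded complex algebraic set is finite, and therefore $\g g^u$ is algebraic over $F(\g g^y)$. It follows that $F(\g g,\gamma)$ has transcendence degree at most $(n_y-1)+1=n_y$ over $F$.

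Finally, let $p$ entries of $\theta$ be involved in $X$, and let the $\phi_t$ have rank $l$. Equations \eqref{eq:hyp} express $l$ of these entries of $\theta^*$ in terms of the others over $F(\g g,\gamma)$. Genericity gives $p\leq n_y+p-l$.
\end{proof}

Let $r\geq n_y$ be such that $b_j(q)=0$ for all $j>r$ and all $q$. Let $e$ be the least integer $e\geq r$ with $g^u_j=0$ for all $j>e$.

For a time $t>n_y$, let $\psi_\tau$ be the change in $\g g^T\g x_t$ caused by adding $1$ to the right-hand side of \eqref{eq:sys} at time $\tau$. We call $\psi$ the \emph{sensitivity} of $t$. It vanishes for $\tau\geq t$ and, for $\tau\geq1$,
\begin{equation}\label{eq:sens}
\psi_\tau-\sum_{j\geq1} a_j(q_{\tau+j})\psi_{\tau+j}=g^y_{t-\tau},\qquad
\frac{\partial\phi_t}{\partial u_\tau}=g^u_{t-\tau}+\sum_{j\geq0} b_j(q_{\tau+j})\psi_{\tau+j}.
\end{equation}
For any sequence $\psi$, let $\psi^q$ equal $\psi$ at the times of mode $q$ and zero elsewhere. The \emph{adjoint equations} at time $\tau$ are
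\begin{equation}\label{eq:adj}
\sum_{q\in\Q}\big(A_q(S)\psi^q\big)_\tau=0,\qquad \sum_{q\in\Q}\big(B_q(S)\psi^q\big)_\tau=0 .
\end{equation}
We also define the following linear form on $\R^d$, which involves only $\psi_s,\dots,\psi_{s+r-1}$:
$$
L_s[\psi](\g x_s)=\sum_{\tau\geq s}\psi_\tau\sum_{j>\tau-s}\big(a_j(q_\tau)y_{\tau-j}+b_j(q_\tau)u_{\tau-j}\big).
$$

\begin{proposition}\label{prop:structure}
If moreover $|\T|\geq(3r+1)(r+1)m$, then $\T$ contains times $t_1<\dots<t_m$ with $t_{i+1}-t_i>e$ such that the sensitivity $\psi$ of each $t\in\{t_2,\dots,t_m\}$ has the following properties.
\begin{itemize}
\item[(a)] It does not vanish at $r$ consecutive times of $[1,t-1]$.
\item[(b)] It satisfies \eqref{eq:adj} on $[t_1,t-e-1]$.
\item[(c)] For $s\in[t_1,t-e]$, identically in $\g x_s$ and the later inputs,
$$
\g g^T\g x_t=L_s[\psi](\g x_s)+\sum_{\tau=s}^{t-1}\psi_\tau c(q_\tau).
$$
\end{itemize}
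\end{proposition}

\begin{proof}
We claim that any $3r+2$ elements $s_0<\dots<s_{3r+1}$ of $\T$ satisfy $s_{3r+1}-s_0>e$. Otherwise $e>r$, so $g^u_e\neq0$, and $s_i-e<s_0-r$ for $i\leq2r$. Let only the inputs $u_\tau$ with $\tau<s_0-r$ vary. The $2r+1$ forms $\sum_jg^u_ju_{s_i-j}$, $i\leq2r$, remain independent, since their earliest variables $u_{s_i-e}$ are distinct. Now impose the $n_y\leq r$ linear conditions that $y_{s_0-1},\dots,y_{s_0-n_y}$ do not vary. No later output varies either, so these forms coincide with the $\phi_{s_i}$. Their rank is still at least $r+1$, contradicting Proposition~\ref{prop:rank}.

Keeping every $(3r+1)$th element of $\T$ thus gives $(r+1)m$ times with gaps greater than $e$. Cut them into $r+1$ consecutive blocks of size $m$. By Proposition~\ref{prop:rank}, the forms of some block $t_1,\dots,t_m$ add nothing to the span of the forms of the earlier blocks. Hence no $\phi_{t_i}$ depends on any $u_\tau$ with $\tau\geq t_1$.

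Property (b) now follows from \eqref{eq:sens}. For (c), all variables with a nonzero coefficient in $\g g^T\g x_t$ have index at least $s$. Earlier variables and the offsets act only as terms in the equations \eqref{eq:sys} at times $\tau\geq s$, which gives the stated expression. The total effect of the inputs from time $s$ on is zero. For (a), the first equation in \eqref{eq:sens} and $a_{n_y}(q)\neq0$ propagate $n_y$ consecutive zeros forward to $\psi_{t-n_y}=\dots=\psi_{t-1}=0$. This forces $\g g^y=\g0$, which is excluded.
\end{proof}

\subsection{Periodic mode sequences}
\label{sec:periodic}

We now add Assumption~\ref{ass:stab}.

\begin{definition}[Pattern]
A \emph{pattern} is a sequence $\omega\in(\Q\cup\{*\})^\Z$ with a specified period $p$. A mode sequence \emph{follows} $\omega$ at time $\tau$ if $\omega_\tau\in\{q_\tau,*\}$. We denote by $\Psi_\omega$ the space of $\psi\in\C^\Z$ that vanish wherever $\omega_\tau=*$ and satisfy \eqref{eq:adj} on $\Z$ for the modes $\omega_\tau$. The pattern is \emph{resonant} if $S^p$ has an eigenspace of dimension at least $2$ in $\Psi_\omega$.
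\end{definition}

Any mode can be substituted for $*$ in the formulas below. An element of $\Psi_\omega$ is determined by $n_y$ consecutive values, so $\dim\Psi_\omega\leq n_y$. The output coefficients of $L_s[\psi]$ are a triangular invertible function of $\psi_s,\dots,\psi_{s+n_y-1}$. Hence $L_s[\psi]\neq0$ for nonzero $\psi\in\Psi_\omega$.

By the first adjoint equation, these coefficients at time $s$ are obtained from those at time $s+1$ by a transposed companion matrix, and the first of them is $\psi_{s-1}$. Stability therefore implies that $\psi_\tau$ decays exponentially as $\tau\to-\infty$. In particular, the eigenvalues of $S^p$ on $\Psi_\omega$ have modulus greater than $1$.

\begin{proposition}\label{prop:periodic}
Suppose that the mode sequence follows $\omega$ on $[s,s+Kp-1]$.
\begin{itemize}
\item[(a)] If $\omega$ is resonant, then $\g x_s,\g x_{s+p},\dots,\g x_{s+Kp}$ lie on a hyperplane.
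\item[(b)] If $\omega$ is not resonant, $\theta^*$ is generic and $\psi\in\Psi_\omega\setminus\{0\}$, then
$$
L_s[\psi](\g x_{s+jp})=\chi(j)+\chi_0,\qquad 0\leq j\leq K,
$$
where $\chi_0$ is a constant and $\chi$ is a nonzero exponential polynomial of order at most $n_y$, whose bases are inverses of eigenvalues of $S^p$ on $\Psi_\omega$.
\end{itemize}
\end{proposition}

\begin{proof}
For $\psi\in\Psi_\omega$, define the affine function $I_t[\psi]=L_t[\psi]-\sum_{\tau<t}\psi_\tau c(\omega_\tau)$. By \eqref{eq:adj},
$$
I_{t+1}[\psi](\g x_{t+1})-I_t[\psi](\g x_t)=\psi_t\Big(y_t-\sum_ja_j(\omega_t)y_{t-j}-\sum_jb_j(\omega_t)u_{t-j}-c(\omega_t)\Big),
$$
which is zero when the mode sequence follows $\omega$ at time $t$. With periodicity, this yields
\begin{equation}\label{eq:conserved}
I_s[\psi](\g x_{s+jp})=I_{s+jp}[S^{-jp}\psi](\g x_{s+jp})=I_s[S^{-jp}\psi](\g x_s),\qquad 0\leq j\leq K.
\end{equation}

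In case (a), choose an eigenvector $\psi\neq0$ with $I_s[\psi](\g x_s)=0$. By \eqref{eq:conserved}, $I_s[\psi]$ vanishes at all the $\g x_{s+jp}$. Its real or imaginary part defines the hyperplane.

In case (b), let $\chi(j)$ be the right-hand side of \eqref{eq:conserved}, for $j\in\Z$. If $\chi=0$, then $I_s[\,\cdot\,](\g x_s)$ vanishes on the invariant subspace generated by $\psi$, and hence on an eigenvector $\psi'$. The space $\Psi_\omega$ is defined over $F$ and its eigenspaces are lines, so $\psi'$ can be scaled to have entries algebraic over $F$. Then $I_s[\psi']$ is a nonconstant affine function with coefficients algebraic over $F$, its constant term being a geometric series. It cannot vanish at $\g x_s(\theta^*)$.
\end{proof}

\subsection{Encoding a Diophantine equation}
\label{sec:program}

Diophantine equations have been encoded by products of matrix powers before \cite{Bell08}. We need an encoding in which every repeated matrix has positive eigenvalues and one-dimensional eigenspaces, so that an unfinished computation never causes resonance.

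Let $\mathcal P$ be the space of rational polynomials of degree at most $\delta$ in each of $X_1,\dots,X_k$. Let $V$ be the direct sum of two copies of $\mathcal P\oplus\QR^2$, and write $(f,\mu,\mu')$ for an element of a copy. In both copies, let $T_i$ substitute $X_i+1$ for $X_i$ in $f$, and let $E_i$ substitute $-X_i$ for $X_i$. Both leave $\mu,\mu'$ unchanged.

For each $i$, split each copy into \emph{blocks}: the two scalar coordinates and, for each monomial in the variables other than $X_i$, its multiples by polynomials in $X_i$. Let $D_i$ multiply the blocks of $V$ by pairwise distinct positive integers, and set $W_i=D_iT_i$. On each block, $T_i$ is unipotent and fixes only a line. So $W_i$ and $W_i^{-1}$ have positive eigenvalues and one-dimensional eigenspaces. Since $D_i$ commutes with $T_i$ and $E_i$, and $E_iT_iE_i=T_i^{-1}$,
\begin{equation}\label{eq:comm}
E_iW_i^{-b}E_iW_i^{a}=D_i^{a-b}T_i^{a+b},\qquad W_i^{-b}E_iW_i^{a}E_i=D_i^{a-b}T_i^{-a-b}.
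\end{equation}

Let $V_0\subset V$ be the plane in which each copy is a multiple of $(P,1,1)$. One \emph{round} of our program acts on a vector $\g v\in V\otimes\C$ as follows. Each ``repeat'' is a loop that applies its matrix any positive number of times.
\begin{enumerate}
\item Test that $f=\mu P$ and $\mu=\mu'$ in both copies.
\item For $i=1,\dots,k$: repeat $W_i$; apply $E_i$; repeat $W_i^{-1}$; apply $E_i$; test that $\mu=\mu'$ in both copies.
\item Test that $f(0,\dots,0)=0$ in both copies.
\item For $i=1,\dots,k$: apply $E_i$; repeat $W_i$; apply $E_i$; repeat $W_i^{-1}$.
\end{enumerate}

\begin{proposition}\label{prop:program}
If a nonzero vector passes all tests of a round, then Problem~\ref{pb:h10} has a solution. If Problem~\ref{pb:h10} has a solution, then for suitable loop counts every $\g v\in V_0\otimes\C$ passes the round and returns to its initial value.
\end{proposition}

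\begin{proof}
A nonzero vector passing line 1 has a copy equal to $\mu(P,1,1)$ with $\mu\neq0$. By \eqref{eq:comm}, the $i$th test of line 2 forces the two preceding loop counts to have a common value $a_i$. That copy then holds $\mu P(X_1+2a_1,\dots,X_k+2a_k)$ after line 2, and line 3 gives $P(2a_1,\dots,2a_k)=0$. Conversely, given such a zero, use the count $a_i$ in all four loops of index $i$. All tests pass, and line 4 undoes line 2.
\end{proof}

\subsection{Realization with three modes}
\label{sec:realization}

We now make the adjoint equations execute this program.

\paragraph*{Registers}
Take one \emph{main} register for each coordinate of $V$, and one more, which lets us extend each matrix $W$ of the program to the matrix $W\oplus(\det W)^{-1}$ of determinant $1$. Write these matrices as products of shears $v_i\leftarrow v_i+\beta v_j$ with $i\neq j$. Give each shear an \emph{auxiliary} register $w$ with target $i$. Every register has a single invertible update rule, called its \emph{flip}:
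$$
w\leftarrow-w-\beta v_j,\qquad\qquad v_i\leftarrow-v_i+\sum_{w\text{ with target }i}w .
$$
If all auxiliary registers are zero, flipping $w,v_i,w,v_i$ in this order performs the shear and leaves them zero.

We begin each instruction, and each pass through a loop, by testing that all registers outside $V$ are zero. The program now consists of flips and of tests that a linear form in the registers vanishes. Number the registers $1,\dots,R$ and the tests $R+1,\dots,R'$. Only the coefficients of the tests in line 1 depend on $P$.

\paragraph*{Sweeps}
Let $H=2^{R'+2}$ and $r=2H$. Consider three sequences $\xi^1,\xi^2,\xi^3$, where $\xi^q$ vanishes outside the times of mode $q$, subject to
\begin{equation}\label{eq:reg}
\xi^1=\Delta_1(S)\xi^3,\qquad \xi^2=\Delta_2(S)\xi^3,
\end{equation}
with
$$
\Delta_1(z)=z^H+z^{-H}-\sum_{|j|<H}\kappa_jz^j,\qquad \Delta_2(z)=z^H-z^{-H}.
$$
Reading indices modulo $2H$, define the $\kappa_j$ as follows.
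\begin{itemize}
\item For registers $i\neq i'$, $\kappa_{2^{i'}-2^i-H}$ is the coefficient of register $i'$ in the flip of register $i$.
\item For a register $i$ and a test $l$, $\kappa_{2^i-2^l}$ is the coefficient of register $i$ in test $l$.
\item $\kappa_{H/2}$ is $3$ plus the sum of the absolute values of these numbers. All other $\kappa_j$ are zero.
\end{itemize}
Nonzero differences of powers of two are distinct, and those used here are less than $H/4$ in absolute value. So the definitions do not conflict, and $\kappa_{2^{i'}-2^i}=0$ for all registers $i,i'$. The dominant coefficient $\kappa_{H/2}$ ensures that $\Delta_1$ has no root on the unit circle, and thus none in common with $\Delta_2$.

Divide time into \emph{sweeps} of $2H$ steps, with positions $0,\dots,2H-1$. A sweep has mode 3 at the positions $2^i$, $1\leq i\leq R$. It has mode 2 at one position: $2^i+H$ to flip register $i$, or $2^l$ to perform test $l$. It has mode 1 everywhere else. The content of register $i$ after time $\tau$ is the value of $\xi^3$ at the unique time of position $2^i$ in $[\tau-H+1,\tau+H]$.

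Since \eqref{eq:reg} determines $\xi^1$ and $\xi^2$, it constrains $\xi^3$ only through their prescribed zeros.
\begin{itemize}
\item At position $2^i+H$, the old and new contents of register $i$ are $\xi^3_{\tau-H}$ and $\xi^3_{\tau+H}$. In mode 1, $\xi^2_\tau=0$ says that they are equal. In mode 2, $\xi^1_\tau=0$ is the flip.
\item At any other position, $(\Delta_2(S)\xi^3)_\tau=0$ automatically. So mode 1 imposes nothing, and mode 2 at position $2^l$ imposes test $l$. In mode 3, $(\Delta_1(S)\xi^3)_\tau=0$ is also automatic.
\end{itemize}
Thus the solutions of \eqref{eq:reg} along a sequence of sweeps are exactly the register histories that pass the tests.

\paragraph*{Submodels}
It remains to turn \eqref{eq:reg} into adjoint equations. We use the $\mu$-basis construction of \cite{Cox98}.

\begin{proposition}\label{prop:real}
From $P$ one can compute three rational submodels satisfying Assumption~\ref{ass:min}, with $n_y\leq r$, $\deg B_q\leq r$, $c(q)=0$ and $\sum_j|a_j(q)|\leq1/2$, and numbers $\rho>0$ and $\alpha_q\neq0$, such that the following holds for $\xi^q_\tau=\rho^\tau\psi^q_\tau/\alpha_q$. Equations \eqref{eq:adj} on $[s,t]$ imply \eqref{eq:reg} on $[s+r,t-r]$, and \eqref{eq:reg} on $\Z$ implies \eqref{eq:adj} on $\Z$.
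\end{proposition}

\begin{proof}
The vector $\g\Delta=z^H(\Delta_1,\Delta_2,1)\in\QR[z]^3$ has pairwise coprime entries, degree $r$, constant term $(1,-1,0)$ and leading coefficient $(1,1,0)$. It is the last column of a polynomial matrix of determinant $1$. The first two rows $\tilde{\g A},\tilde{\g B}$ of the inverse have cross product $\tilde{\g A}\times\tilde{\g B}=\g\Delta$.

While their leading coefficient vectors are parallel, lower the degree of one by subtracting a polynomial multiple of the other. At the end, their degrees sum to $r$. Exchanging them with a sign change if needed, assume that $l=\deg\tilde{\g A}-\deg\tilde{\g B}\geq0$.

If the $q$th entries of two vectors both vanish, the other two entries of their cross product vanish. Hence $\tilde A_q$ and $\tilde B_q$ have no common root, not even $0$, and the $q$th entries of the two leading coefficient vectors are not both zero. Adding $(\beta+\beta'z^l)\tilde{\g B}$ to $\tilde{\g A}$, for suitable rationals $\beta,\beta'$, therefore gives all $\tilde A_q$ the same degree $n_y\in[H,r]$ and nonzero constant terms $\alpha_q$. Set
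$$
A_q(z)=\tilde A_q(\rho z)/\alpha_q,\qquad B_q(z)=\tilde B_q(\rho z)/\alpha_q,
$$
with $\rho>0$ rational and small enough that $\sum_j|a_j(q)|\leq1/2$.

Put $\varepsilon^q=\xi^q-\Delta_q(S)\xi^3$ for $q=1,2$. As $\tilde{\g A}$ and $\tilde{\g B}$ are orthogonal to $\g\Delta$, equations \eqref{eq:adj} read
$$
\tilde A_1(S)\varepsilon^1+\tilde A_2(S)\varepsilon^2=0,\qquad \tilde B_1(S)\varepsilon^1+\tilde B_2(S)\varepsilon^2=0 .
$$
This system has determinant $\tilde A_1\tilde B_2-\tilde A_2\tilde B_1=z^H$ and entries of degree at most $r$. Both implications follow.
\end{proof}

\paragraph*{Classifier}
Write a round as a list of sweeps, with each loop body written once. Let $\Sigma$ be the set of time steps of this list, each of which carries a mode. A step may be followed by the next one in the list. In addition, the last step of a loop body may be followed by the first step of that body, and the last step of the round by the first step of the round. A sequence of steps obeying these rules is \emph{legal}. Set
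$$
m=2|\Sigma|(r+5)+10,\qquad n_u=(3r+1)(r+1)m .
$$
Split $\R$ into intervals indexed by $\Sigma$, and let $\sigma_t$ index the interval containing $u_{t+3r-n_u}$. Define $h(\g x_t)$ as the mode of $\sigma_t$ if $(\sigma_{t-3r},\dots,\sigma_t)$ is legal, and as $1$ otherwise. This is a quantized classifier. The numbers $r,m,n_u$ and the switching rule do not depend on $P$.

\subsection{Analysis of the reduction}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that Problem~\ref{pb:h10} has a solution. Let $\omega$ be the pattern that repeats the round of Proposition~\ref{prop:program}, with period $p$ equal to its duration. By Proposition~\ref{prop:real}, $V_0$ gives a plane in $\Psi_\omega$ on which $S^p$ is multiplication by $\rho^{-p}$. So $\omega$ is resonant. The $\sigma_t$ are independent and identically distributed, and take every value with positive probability. Almost surely, they spell this round arbitrarily many times in a row. Proposition~\ref{prop:periodic}(a) gives $\nu=\infty$.

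Now suppose that there is no solution. Let $\theta^*$ be generic and assume that $d+1$ regression vectors lie on a hyperplane $\g g^T\g x=\gamma$. Since $d>n_u$, Proposition~\ref{prop:structure} provides times $t_1,\dots,t_m$ with gaps greater than $e\geq r$. The sensitivity $\psi$ of $t_m$ satisfies \eqref{eq:adj} on $[t_1,t_{m-1}]$. We derive a contradiction in three steps.

\emph{The steps are legal.} An illegal transition from $\sigma_{\tau-1}$ to $\sigma_\tau$ with $\tau\in[t_1,t_{m-4}]$ would select mode 1 on $[\tau,\tau+3r-1]\subseteq[t_1,t_{m-1}]$. Then $A_1(S)\psi=B_1(S)\psi=0$ at the first $2r$ of these times. A B\'ezout identity for $A_1,B_1$, with multipliers of degree less than $r$, gives $r$ consecutive zeros of $\psi$. This contradicts Proposition~\ref{prop:structure}(a). So on $[t_4,t_{m-4}]$ the modes are those of a legal sequence of steps.

\emph{No round is completed.} By Proposition~\ref{prop:real}, $\psi$ describes on $[t_5,t_{m-5}]$ a register history that passes all tests. The register vector is never zero there. Otherwise, flips being invertible, it would be zero throughout, again contradicting Proposition~\ref{prop:structure}(a). By Proposition~\ref{prop:program}, this interval contains no complete round, so it meets at most two rounds.

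It contains $m-9>2|\Sigma|(r+5)$ of the $t_i$. Hence $r+6$ of them, say $s_1<\dots<s_{r+6}$, are at the same step of the same round. They lie in one execution of a loop and differ by multiples of the length $p$ of its body.

\emph{A loop meets the hyperplane too rarely.} Let $\omega$ be the pattern that repeats this loop body, aligned with that execution. The space $\Psi_\omega$ is identified with $V\otimes\C$ by the register contents at the start of a pass, and $S^p$ acts as $\rho^{-p}W_i^{\pm1}$ for some $i$. Thus $\omega$ is not resonant and the eigenvalues are positive.

The sensitivity of $s_6$ satisfies \eqref{eq:adj} on $[t_1,s_5]$, so it describes a register history on $[s_1,s_4]$. This interval contains a full pass through the loop, including the tests on the registers outside $V$. Hence this sensitivity coincides on $[s_2,s_3]$ with some $\hat\psi\in\Psi_\omega$, which is nonzero by Proposition~\ref{prop:structure}(a). By Proposition~\ref{prop:structure}(c),
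$$
\g g^T\g x_{s_6}=L_{s_2}[\hat\psi](\g x_{s_2}).
$$
This identity depends only on the modes between $s_2$ and $s_6$, so it can be shifted by multiples of $p$ within the loop. Therefore $L_{s_2}[\hat\psi](\g x_{s_2+jp})=\gamma$ for the $r+1$ values $j=(s_l-s_6)/p$, $6\leq l\leq r+6$.

By Proposition~\ref{prop:periodic}(b), these values are zeros of $\chi+\chi_0-\gamma$, where $\chi\neq0$ has order at most $r$ and bases in $(0,1)$. This is a nonzero exponential polynomial of order at most $r+1$ with positive bases, which contradicts (Z2). Thus $\nu=d$ almost surely.

We have reduced Problem~\ref{pb:h10} to Problem~\ref{pb:gp} with fixed $n_u$, a fixed switching rule and $n_y\leq r$. Since $n_y$ takes finitely many values, the problem is undecidable for at least one of them.
\end{proof}

\section{Decidability with fewer modes}
\label{sec:two}

We now show that Theorem~\ref{thm:main} is optimal in the number of modes.

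\begin{theorem}\label{thm:two}
Problem~\ref{pb:gp} is decidable for $n\leq2$, with the orders and the classifier part of the input. Even without the promise, either $\nu<\infty$ almost surely or $\nu=\infty$ almost surely, and one can decide which.
\end{theorem}

The proof treats modes with the same linear part in Sect.~\ref{sec:one} and distinct linear parts in Sect.~\ref{sec:distinct}. The propositions below hold for arbitrary classifiers and real coefficients.

\subsection{A single linear part}
\label{sec:one}

\begin{proposition}\label{prop:one}
Under Assumption~\ref{ass:min}, if all modes have the same polynomials $A,B$, then $\nu=d$ almost surely.
\end{proposition}

\begin{proof}
If \eqref{eq:hyp} holds, Proposition~\ref{prop:rank} gives $\g g^y\neq\g0$ and a nontrivial relation $\sum_t\lambda_t\phi_t=0$. For $z\neq0$, evaluate it on $u_\tau=A(z)z^{-\tau}$, $y_\tau=B(z)z^{-\tau}$, which solves the linear part of \eqref{eq:sys}. We obtain
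$$
\Big(\sum_t\lambda_tz^{-t}\Big)\Big(B(z)\sum_jg^y_jz^j+A(z)\sum_jg^u_jz^j\Big)=0 .
$$
The second factor must vanish identically. As $A$ is coprime to $zB$, it divides $\sum_jg^y_jz^{j-1}$. This is impossible for a nonzero polynomial of degree less than $n_y$.
\end{proof}

\begin{corollary}\label{cor:generic}
For all $n,n_y,n_u$ and Lebesgue-almost all coefficients, $\nu=d$ almost surely, whatever the classifier.
\end{corollary}

\begin{proof}
For each finite mode sequence and each set of $d+1$ times, $\det X(\theta)$ is a polynomial in the coefficients and $\theta$. It is nonzero by Proposition~\ref{prop:one}, applied with all modes equal to $y_t=\frac12y_{t-n_y}+u_t$. There are countably many such polynomials, so Fubini's theorem concludes the proof.
\end{proof}

\subsection{Two distinct linear parts}
\label{sec:distinct}

Let $n=2$ and $(A_1,B_1)\neq(A_2,B_2)$, under Assumptions~\ref{ass:min}--\ref{ass:stab}. By coprimality, $\Delta=A_1B_2-A_2B_1$ is nonzero. Let $M$ be the least common multiple of the orders of the roots of unity that are quotients of nonzero roots of $\Delta$, with $M=1$ if there are none. With only two modes, the adjoint equations can be solved without reference to the mode sequence.

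\begin{proposition}\label{prop:pattern}
In the setting of Proposition~\ref{prop:structure}, suppose that $J=[t_1+2r,\,t-e-r-1]$ has at least $4r^2$ elements. Then there are a pattern $\omega$ of period $M$ and a nonzero $\hat\psi\in\Psi_\omega$ such that $\psi^q=\hat\psi^q$ on $J$ for $q=1,2$. The mode sequence follows $\omega$ at all but at most $MZ(2r)$ times of $J$.
\end{proposition}

\begin{proof}
Elimination in \eqref{eq:adj} gives $\Delta(S)\psi^q=0$ on $[t_1,t-e-r-1]$. Since $\deg\Delta\leq2r$, $\psi^q$ agrees on $J$ with an exponential polynomial $\hat\psi^q$ of order at most $2r$ whose bases are roots of $\Delta$. By (Z1), the adjoint equations and the equation $\hat\psi^1\hat\psi^2=0$ extend to all of $\Z$.

On a residue class modulo $M$, (Z3) shows that each $\hat\psi^q$ either vanishes identically or has at most $Z(2r)$ zeros. So at most one of them is not identically zero on the class. Let $\omega$ be its index there, or $*$ if both vanish. Then $\hat\psi=\hat\psi^1+\hat\psi^2$ lies in $\Psi_\omega$, and it is nonzero by Proposition~\ref{prop:structure}(a). Finally, $q_\tau=q$ whenever $\tau\in J$ and $\hat\psi^q_\tau\neq0$.
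\end{proof}

This already gives a simple sufficient condition.

\begin{corollary}\label{cor:simple}
If $M=1$, then $\nu\leq\max\{d,40r^3\}$ almost surely. In particular, general position holds if also $d\geq40r^3$.
\end{corollary}

\begin{proof}
Otherwise, Proposition~\ref{prop:structure} applies with $m=4r+1$. For $t=t_m$, we have $|J|\geq(4r-1)(r+1)+1-3r=4r^2$. Proposition~\ref{prop:pattern} gives a constant pattern with $\Psi_\omega\neq\{0\}$, which contradicts coprimality.
\end{proof}

In general, resonance is the only cause of unbounded degeneracy.

\begin{proposition}\label{prop:char}
Almost surely, $\nu=\infty$ if and only if the mode sequence follows some resonant pattern of period $M$ on arbitrarily long intervals.
\end{proposition}

\begin{proof}
Sufficiency is Proposition~\ref{prop:periodic}(a). For necessity, take $r=\max\{n_y,n_u\}$, so that $e=r$. If $\nu=\infty$, Proposition~\ref{prop:structure} applies with $m$ arbitrarily large. Discard $t_1,\dots,t_5$. Among the other times, keep a largest class with the same residue modulo $M$ and the same $3r$ preceding modes. Apply Proposition~\ref{prop:pattern} to the last kept time $t^*$.

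By Proposition~\ref{prop:structure}(c), $\g g^T\g x_{t^*}$ equals $L_{t^*-3r}[\hat\psi](\g x_{t^*-3r})$ plus a constant. This identity depends only on the $3r$ preceding modes. Hence the form $L=L_{t^*-3r}[\hat\psi]$ takes the same value at $\g x_{t-3r}$ for all kept $t$.

The times $t-3r$ lie in $J$, which splits at the exceptional times into at most $MZ(2r)+1$ intervals on which $\omega$ is followed. One of these intervals contains a number of the times $t-3r$ that tends to infinity with $m$. If $s$ is the first of them, then $L=L_s[S^{t^*-3r-s}\hat\psi]$, and this shift of $\hat\psi$ belongs to $\Psi_\omega$.

Suppose that $\omega$ is not resonant. By Proposition~\ref{prop:periodic}(b), these times give zeros of $\chi$ plus a constant. The bases of $\chi$ have modulus less than $1$ and have the form $\alpha^{-M}$ with $\Delta(\alpha)=0$. By the choice of $M$, (Z3) applies and allows at most $Z(r+1)$ zeros. So $\omega$ is resonant for all large $m$. There are only $3^M$ patterns, so one of them occurs for arbitrarily large $m$.
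\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
If the modes have the same linear part, Proposition~\ref{prop:one} applies. Otherwise, compute $M$ and list the patterns of period $M$. Each $\Psi_\omega$ is obtained by rational linear algebra. The first adjoint equation defines a space of dimension $n_y$, and by the Cayley--Hamilton theorem the remaining conditions need only be imposed over $n_y$ periods. The pattern is resonant exactly when the minimal and characteristic polynomials of $S^M$ on $\Psi_\omega$ differ.

For each resonant pattern, form a finite graph. Its vertices consist of a time modulo $M$ and a window of quantized inputs whose mode follows the pattern at that time. Its edges advance time by one step. If the graph has no cycle, the pattern can be followed only for a bounded time. If it has a cycle, then almost surely the pattern is followed on arbitrarily long intervals. Proposition~\ref{prop:char} completes the proof.
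\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Noiseless PWARX trajectories are in general position for almost all parameter values. Yet, from three modes on, no algorithm separates these systems from those with unbounded degeneracy, while with two modes one does. Consequently, every computable sufficient condition for general position misses some stable three-mode system with minimal modes that has the property.

These results concern the assumption made in \cite{Lauer15}. They do not rule out polynomial-time regression algorithms that handle degenerate data. They are also specific to noiseless systems, since independent equation noise with a density makes the outputs generic as well. Two questions remain. For two modes we decide whether $\nu$ is finite, but not, without the promise, whether it equals $d$. And the dimension in Theorem~\ref{thm:main} is fixed but very large, so the smallest orders for which undecidability holds are unknown.

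\end{document}
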